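# Self-Tuning of the $L_1$-Constrained Leading Eigenvalue, with Application to Testing High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sLED test of Zhu, Lei, Devlin and Roeder compares two covariance matrices by maximizing a quadratic form subject to $\|v\|_2\le1$ and $\|v\|_1\le\sqrt R$. Existing guarantees require a signal that grows with the tuning parameter $R$. We ask how much power is lost when $R$ is far too large. For Gaussian noise with identity baseline covariance, the answer is none to first order. With any single choice $R=p^\gamma$, $0<\gamma<1$, the test detects $s$-sparse differences for all large $s\le R$ at the standardized level $\sqrt{8s\log(p/s)}$. This level can be polynomially smaller than the null value of the statistic, and the constant 8 is sharp. The explanation is a limit law for the maximizer: on pure noise, its $j$ largest coordinates carry a fraction $\log(p/R)/\log(p/j)$ of the leverage. In particular, a few "primary" genes appear even when the two populations are identical.

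*Keywords:* sparse principal component analysis, adaptation, localization, disorder chaos, permutation test.

## 1. Introduction

A disease may alter the co-expression of ten genes or of several hundred, and the analyst seldom knows which. Sparse methods nevertheless ask for this number in advance, so it is important to know the cost of a wrong guess.

Zhu et al. (2017) introduce the sparse-Leading-Eigenvalue-Driven (sLED) test for comparing two covariance matrices. Their implementation uses the $L_1$-constrained eigenproblem of Jolliffe et al. (2003) and Witten et al. (2009). It ranks genes by *leverage*, the squared coordinates of the maximizer. Two of their empirical findings are not explained by their theory. First, the test and the leading genes are stable over a ninefold range of the sparsity parameter $R$. Second, leverage is very uneven: in their Schizophrenia data, 25 of the 113 selected genes account for 0.999 of it.

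Previous analyses ask the signal to exceed the null value of the statistic. In standardized units, Zhu et al. require a signal of order $R\sqrt{\log p}$ under the $L_1$ constraint, and $\sqrt{R\log p}$ under an $L_0$ constraint. The results of Berthet and Rigollet (2013) on detection and of Vu and Lei (2012) on constrained estimation also scale with the size of the constraint set. Dey et al. (2017) compare the $L_1$ and $L_0$ optima up to a constant factor. Adaptation to unknown sparsity is usually obtained by combining one statistic for each sparsity level, as in Butucea and Ingster (2013). To our knowledge, nothing is known about the power of a single $L_1$-constrained statistic against signals far below its null value.

In this paper, we show that the $L_1$-constrained statistic adapts by itself, and we find its sharp detection threshold. The main step is to determine the shape of the maximizer under the null hypothesis. The closest result that we know is by Chen and Sen (2023). They show that near-maximizers of a Gaussian quadratic form on an $L_q$ ball, $1<q<2$, consist of one large coordinate and a remainder aligned with its row. Such vectors attain the first-order value in our problem too. The actual maximizer, however, spreads its leverage over all scales between $1$ and $R$.

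Resolving these scales requires a precision polynomially finer than the optimal value. We build on the links between hypercontractivity, chaos and superconcentration (Talagrand, 1994; Chatterjee, 2014). The scale-by-scale accounting is in the spirit of Derrida (1985).

Section 2 states the results, and Section 3 discusses their scope. The Supplement contains the proofs.

## 2. Methods

### 2.1. Background

Consider independent samples $X_1,\dots,X_n\sim N(0,I_p)$ and $Y_1,\dots,Y_n\sim N(0,I_p+\sqrt{2/n}\,\Delta)$. Let $\hat D=\hat\Sigma_2-\hat\Sigma_1$ be the difference of the sample covariance matrices. For a symmetric matrix $A$, define
$$\Lambda(A)=\max_{v\in\mathcal K}v^TAv,\qquad \mathcal K=\{v:\|v\|_2\le1,\ \|v\|_1\le\sqrt R\},$$
and $T(A)=\max\{\Lambda(A),\Lambda(-A)\}$. The Constrained-PMD version of sLED compares $T(\hat D)$ with its permutation distribution.

As $n\to\infty$, $\sqrt{n/2}\,\hat D$ converges in law to $\Delta+W$. Here $W$ is symmetric, with independent entries $W_{ij}\sim N(0,1+1_{\{i=j\}})$ for $i\le j$. We first work in this limit experiment, where the test $\Psi_\alpha$ rejects if $T(\Delta+W)$ exceeds the $(1-\alpha)$-quantile of $T(W)$. Section 2.4 returns to finite samples.

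**Notation.** Let $L=\log p$, and let $\lambda_1^s(A)$ be the maximum of $x^TAx$ over $s$-sparse unit vectors. The cumulative leverage $Q_j(v)$ is the sum of the $j$ largest $v_i^2$, with non-integer $j$ rounded up. Put
$$\theta_s=\sqrt{8s\log(p/s)},\qquad q_j^*=\frac{\log(p/R)}{\log(p/j)}\ \ (j\le R),\qquad q_j^*=1\ \ (j>R).$$
Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one.

### 2.2. Power

We use the following assumptions.

- **(A1)** (Tuning) $\log R/\log p\to\gamma\in(0,1)$.
- **(A2)** (Signal strength) $\max\{\lambda_1^s(\Delta),\lambda_1^s(-\Delta)\}\ge(1+\epsilon)\theta_s$ for some integer $s\in[s_0,R]$.

**Theorem 1** (Self-tuning). *For every $\epsilon>0$ there is a constant $s_0=s_0(\gamma,\epsilon)$ such that, under (A1)–(A2), $\mathbb P(\Psi_\alpha=1)\to1$ for every fixed $\alpha\in(0,1)$.*

The matrix $\Delta$ is otherwise arbitrary, and the threshold does not involve $R$. The next result treats the block example that motivates sLED.

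**Theorem 2** (Block difference). *Assume (A1). Let $|S|=s\le R$ with $\log s/\log p\to a>0$. Let $x=1_S/\sqrt s$ and $\Delta=\beta\theta_sxx^T$, where $\beta>0$ is fixed.*

*(i) If $\beta>1$, any maximizer $\hat v$ in $\Lambda(\Delta+W)$ satisfies $\langle\hat v,x\rangle^2\to(1-\gamma)/(1-a)$ in probability. Its $s$ largest leverages include all but $o_P(s)$ elements of $S$.*

*(ii) If $\beta<1$ and $\gamma+a/2<1$, then $\limsup\mathbb P(\Psi_\alpha=1)\le\alpha$.*

**Remark 1.** The null value of $T$ is asymptotic to $\theta_R$ (Lemma 1). For $s=p^{0.1}$ and $R=p^{0.9}$, it exceeds the detectable signal by a factor of order $p^{0.4}$.

**Remark 2.** A scan statistic that is told $s$ detects the block at $2\sqrt{s\log(p/s)}$. This is the symmetric form of the sparse detection boundary of Butucea and Ingster (2013). Thus sLED needs twice the sample size of that oracle. The extra condition in (ii) holds for every $s\le R$ when $\gamma<2/3$.

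### 2.3. Leverage under the null hypothesis

**Theorem 3** (Leverage law). *Assume (A1). For every $\epsilon>0$ there is a constant $j_0=j_0(\gamma,\epsilon)$ such that, w.h.p., every $v\in\mathcal K$ with $v^TWv\ge\mathbb E\Lambda(W)-\sqrt L$ satisfies*
$$\max_{j\ge j_0}|Q_j(v)-q_j^*|\le\epsilon .$$
*In particular, this holds for the maximizer.*

Hence a bounded number of genes carry leverage close to $1-\gamma$. For $0<t\le\gamma$, the leading $p^t$ genes carry $(1-\gamma)/(1-t)$.

The law expresses a balance. One unit of the $L_1$ budget is worth $\sqrt{8\log(p/R)}$. If it is spent on genes of rank about $j$, it earns $\sqrt{8Q_j\log(p/j)}$ through their interaction with the genes ranked above them. Equating the two gives $Q_j=q_j^*$.

The proof has two steps. Theorem 5 shows that a vector with $Q_j>q_j^*$ can be improved by inserting genes. Theorem 6 shows that a vector with $Q_j<q_j^*$ can be improved by removing genes. The second step is harder, because the removed genes might have been unusually helpful to those ranked below them.

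**Remark 3.** This also explains Theorem 1. The maximizer can give leverage $q_s^*$ to an $s$-sparse signal of strength $\theta$ without disturbing the larger scales. It gains $q_s^*\theta$ and pays $\sqrt{sq_s^*}\sqrt{8\log(p/R)}=q_s^*\theta_s$. The parameter $R$ cancels from the comparison.

### 2.4. Finite samples

- **(A3)** (Dimensionality) $n\ge R^5$ and $\|\Delta\|_{\rm op}\le\sqrt R\,L$.

**Theorem 4** (Permutation test). *Under (A1)–(A3), the permutation test based on $T(\hat D)$ has power tending to one. Under (A1), (A3) and $\Delta=0$, the conclusion of Theorem 3 holds for the maximizer in $\Lambda(\hat D)$.*

The sample size condition is implied by assumption (A3') of Zhu et al. It allows $p\gg n$ when $\gamma<1/5$.

### 2.5. Choosing the sparsity parameter

For testing and for ranking genes, $R$ need only be an upper bound on the sparsity. The numerical leverages, however, depend strongly on $R$. By Theorem 2, a correctly identified block receives leverage close to $q_s^*$, and the rest goes to null genes. By Theorem 3, a steep scree plot is not by itself evidence of hub genes.

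## 3. Conclusion and discussion

We have shown that one $L_1$ constraint acts as a test at all sparsity levels below $R$, and we have traced this to an explicit null law for the leverage.

There are three limitations. The results concern the global maximizer, which the PMD iteration need not find. They assume an identity baseline covariance, so their bearing on correlated expression data is qualitative. They also exclude the regime in which $R$ is proportional to $p$.

## References

- Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.
- Bobkov, S., Götze, F. and Houdré, C. (2001). On Gaussian and Bernoulli covariance representations. *Bernoulli* 7.
- Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.
- Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
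- Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.
- Chen, W.-K. and Sen, A. (2023). On $\ell_p$-Gaussian–Grothendieck problem. *Int. Math. Res. Not.*
- Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- Dey, S., Mazumder, R., Molinaro, M. and Wang, G. (2017). Sparse principal component analysis and its $l_1$-relaxation. arXiv:1712.00800.
- Jolliffe, I., Trendafilov, N. and Uddin, M. (2003). A modified principal component technique based on the LASSO. *J. Comput. Graph. Statist.* 12.
- Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22.
- Vu, V. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS.*
- Witten, D., Tibshirani, R. and Hastie, T. (2009). A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics* 10.
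- Zhu, L., Lei, J., Devlin, B. and Roeder, K. (2017). Testing high-dimensional covariance matrices, with application to detecting schizophrenia risk genes. *Ann. Appl. Stat.* 11. arXiv:1606.00252.

# Supplemental Materials

## S1. Proofs for the leverage

**Notation.** Write $B=\sqrt R$, $\tau=\sqrt{8\log(p/R)}$ and $H(v)=v^TWv$, so that $\mathbb EH(v)H(v')=2\langle v,v'\rangle^2$. Constants may depend on $\gamma$. Let $\mu_p(b)$ be the expected maximum of $H$ over $\|v\|_2\le1$, $\|v\|_1\le b$ in dimension $p$, and let $\mu=\mu_p(B)$.

For a *field* $h\sim N(0,qI_p)$ independent of $W$, let
$$\phi_p(q,b)=\mathbb E\max\{2\langle h,w\rangle+H(w):\|w\|_2^2\le1-q,\ \|w\|_1\le b\}.$$
This is the expected maximum when a fixed vector of squared norm $q$ is placed on additional coordinates. Using one additional coordinate gives
$$\phi_p(q,b)\le\mu_{p+1}(b+1).\tag{S.1}$$

A maximum of $H$ plus a deterministic function over part of the unit ball deviates from its mean by $t$ with probability at most $2e^{-t^2/4}$.

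A *lattice vector* has coordinates in $p^{-3}\mathbb Z$. Rounding toward zero preserves $\mathcal K$. When $\|W\|_{\rm op}\le3\sqrt p$, it changes $H$ and all $Q_j$ by $O(p^{-2})$. It therefore suffices to treat lattice vectors.

The $j$ largest coordinates of a lattice vector have at most $(3p^4)^j$ possible positions and values. A union bound shows that w.h.p., for all $j$ and all lattice $v\in\mathcal K$,
$$H(v)\le\phi_p(Q_j(v),B)+C\sqrt{jL}.\tag{S.2}$$

**Theorem 5** (Inserting genes). *For every $\epsilon>0$ there is $c>0$ such that, w.h.p., for all $j$ and all $v\in\mathcal K$ with $Q_j(v)\ge q_j^*+\epsilon$, we have $H(v)\le\mu-p^c\sqrt j$.*

*Proof.* Let $q\in[q_j^*+\epsilon,1]$. Take $k=\lceil jp^{3c}\rceil$, with $c$ so small that $q_k^*\le q_j^*+\epsilon/4$. Then $k\le R$.

Work with a coordinate $0$ and $p+k$ others. Let $S$ index the $k$ largest entries $g_i=W_{0i}$, and put
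$$u=\sqrt{q-\epsilon/4}\,e_0+\sqrt{\epsilon/(4k)}\,1_S,\qquad b=\sqrt{\epsilon k/4}.$$
Then $\|u\|_2^2=q$ and $\|u\|_1\le b+1$. For some $c'=c'(\epsilon)>0$,
$$\mathbb EH(u)=(1+o(1))\,b\sqrt{8(q-\epsilon/4)\log(p/k)}\ge b(\tau+c'\sqrt L).$$

The field exerted by $u$ on the remaining $p$ coordinates is $\sqrt{q-\epsilon/4}\,g_{S^c}+\sqrt{\epsilon/4}\,g'$, with $g'$ an independent standard normal vector. Relative to the standard normal law, $g_{S^c}$ has density $\binom{p+k}kU^k$, where $U$ is the normal upper tail probability of its largest coordinate. Under the law of $g_{S^c}$, $\mathbb EU=(k+1)/(p+k+1)$. Jensen's inequality bounds the relative entropy by $k\log(2e)$.

The optimal completion of $u$ is 2-Lipschitz in the field. The transport inequality therefore gives
$$\mu_{p+k+1}(B+b+1)\ge\phi_p(q,B)+b(\tau+c'\sqrt L)-C\sqrt k.$$
By Lemma 1, the left side is at most $\mu+b(\tau+o(\sqrt L))$. Hence $\phi_p(q,B)\le\mu-\sqrt k$ for large $p$. Now apply (S.2). ∎

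For the second step we need three definitions.

A *tail problem* is
$$\Phi=\max_{w\in\mathcal W}\{2\langle h,w\rangle+H(w)\},\qquad h\sim N(0,qI),\quad q>0,$$
in a dimension between $p/2$ and $p$. Here $\mathcal W$ is a nonempty permutation-invariant set of lattice vectors with $\|w\|_2^2\le1-q$ and $\|w\|_1\le B$. The maximizer $w$ is almost surely unique, and its coordinates are exchangeable.

Let $(h',W')$ be a jointly Gaussian copy of $(h,W)$, with one entrywise correlation for the fields and another for the matrices. Let $w'$ be its maximizer. The problem is *$(\nu,y,N)$-chaotic* if $\mathbb P(|\langle w,w'\rangle|>y)\le e^{-N}$ whenever both correlations lie in $[0,1-\nu]$.

A vector $w$ is *$(m,r)$-thin* if
$$Q_m(w)\le L^{-0.4},\qquad 2L^{-0.1}\le Q_r(w)\le3L^{-0.1},\qquad Q_{rL^5}(w)-Q_r(w)\le L^{-0.4}.$$

Given $v$ and $j$, let $u$ keep the $j$ largest coordinates of $v$ in absolute value. Put $w=v-u$, $b_j=\|u\|_1$, $\rho_j=b_j^2/j$ and $Q_j=Q_j(v)$.

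**Theorem 6** (Removing genes). *For every $\delta>0$ there is $K=K(\delta)\ge1$ such that, w.h.p., $H(v)\le\mu-2\sqrt L$ for every lattice $v\in\mathcal K$ that has a $\delta$-cut. A $\delta$-cut is a rank $j\le RL$ with $b_j\ge K$ and $Q_j\ge\delta$ that satisfies one of the following.*

*(a) $\rho_j\ge L^{-1/2}$, and $j^+=j+\lceil Kj/\rho_j\rceil$ satisfies $Q_{j^+}\le1.05\,Q_j$ and $Q_{j^+}-\rho_j/6\le q_j^*-\delta$.*

*(b) $\rho_j\ge\delta/L$, $Q_j\le q_j^*-\delta$, and $w$ is $(jL^4,r)$-thin for some $r\le RL$.*

*Proof.* Fix $j$, $q=Q_j$, $b=b_j$, and either $Q_{j^+}$ or $r$. There are at most $p^{20}$ choices. We will choose constants $\eta$, $\eta'$ and $K$ in this order, with $\eta\le\delta/60$.

Let $\mathcal W$ consist of the lattice vectors with $\|w\|_2^2\le1-q$ and $\|w\|_1\le B-b$ that satisfy one further condition.

- In case (a), require $Q_{j^+-j}(w)\le Q_{j^+}-q$. Put $\nu=\eta'\rho_j$ and $y=Q_{j^+}-q+2\eta$.
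- In case (b), require thinness. Put $\nu=L^{-1.1}\le\eta'\rho_j$ and $y=\eta$.

For large $K$ and $p$, Lemma 4 shows that these tail problems are $(\nu,y,640jL/\eta)$-chaotic, also after deleting at most $j$ coordinates. Moreover $y+\eta\le q/10$, so Lemma 5 applies.

By (S.1) and Lemma 1, $\mathbb E\Phi\le\mu-(\tau-o(\sqrt L))b+C\sqrt L$. We also have $q+y-\rho_j/6\le q_j^*-\delta/2$ and $q_j^*\log(p/b^2)=\log(p/R)+o(L)$. Lemma 5 thus gives
$$H(v)\le\mu-b\Big\{\tau-\tau\sqrt{1-\delta/2}-\big(C\sqrt\eta+C_\eta\sqrt{\eta'}+o(1)\big)\sqrt L\Big\}+C_\eta\sqrt L .$$
Choose $\eta$ and then $\eta'$ so that the expression in braces is at least $\delta\tau/10$. Then take $K$ large. The total failure probability is at most $p^{-5}$. ∎

*Proof of Theorem 3.* We may assume $\epsilon\le(1-\gamma)/3$. Let $v$ be a lattice vector with $H(v)>\mu-2\sqrt L$. By Theorem 5 and Lemma 1, w.h.p. all such vectors satisfy $Q_j\le q_j^*+o(1)$ for every $j$, and $\|v\|_2=1-o(1)$. The coordinates beyond rank $RL$ have total leverage at most $1/L$, so $Q_{RL}=1-o(1)$.

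Suppose that $Q_{j_1}\le q^*-\epsilon$ for some $j_1\ge j_0$, where $q^*=q^*_{j_1}$. We find a $\delta$-cut, with $\delta$ in a finite list that depends only on $(\gamma,\epsilon)$. This contradicts Theorem 6.

Let $i_1\le i_2\le i_3\le RL$ be the first ranks at which $Q$ reaches $q^*-3\epsilon/4$, $q^*-5\epsilon/8$ and $q^*-\epsilon/2$. Each coordinate beyond $j_1$ has square at most $1/j_0$. Hence $b_j\ge\epsilon\sqrt{j_0}/4$ and $Q_j\ge\epsilon$ for all $j\ge i_1$. The requirement $b_j\ge K$ is met by choosing $j_0$ last.

The $i$th largest leverage is at most $\rho_i/i$. Consequently
$$Q_{j'}-Q_j\le\log(j'/j)\max_{j<i\le j'}\rho_i.\tag{S.3}$$
Let $\rho_*>0$ be a small constant, specified in Case 2.

*Case 1: $\rho_j\ge\rho_*$ for some $j\ge i_1$.* Start with $\delta=\rho_*/12$, so that $\rho_j\ge12\delta$. Since $j^+/j$ is bounded, $Q_{j^+}\le q_j^*+o(1)$. Thus $j$ is a cut of type (a) unless $Q_{j^+}>1.05\,Q_j$.

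In that event, replace $j$ by $j^+$ and $\delta$ by $4\delta^2/K(\delta)$. The inequality $\rho_j\ge12\delta$ persists, because $\rho_{j^+}\ge\rho_j^2/(3K)$. Since $Q$ grows by a factor 1.05 each time, the procedure stops after a bounded number of steps.

*Case 2: Case 1 fails, and $\rho_j\ge L^{-1/2}$ for some $j\in[i_1,i_3]$.* Take $\delta=\epsilon/9$ and $K=K(\delta)$. If some $i\in(j,j^+]$ has $\rho_i>2\rho_j$, move $j$ to the first such $i$ and repeat.

By (S.3), each move increases $Q$ by at most $3\rho_j\log(3K/\rho_j)$. The same bound holds for $Q_{j^+}-Q_j$ at the final position. Since $\rho$ doubles at each move and stays below $\rho_*$, these bounds sum to at most $C\rho_*\log(3K/\rho_*)$. Choose $\rho_*$ to make this at most $\epsilon/20$. The final $j$ is then a cut of type (a).

*Case 3: $\rho_i<L^{-1/2}$ throughout $[i_1,i_3]$.* Since $Q_{i_2}-Q_{i_1}\ge\epsilon/9$, (S.3) gives a rank $j\in(i_1,i_2]$ with $\rho_j\ge\epsilon/(9L)$. It also gives $Q_{iL^6}-Q_i\le L^{-0.4}$ for every $i\ge i_1$ with $Q_i\le Q_{i_3}-\epsilon/10$.

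Let $r$ be the first rank with $Q_r(w)\ge2L^{-0.1}$. Each coordinate of $w$ has square at most $\rho_j<L^{-1/2}$. Applying the preceding bound at $i=j$ and $i=j+r$ shows that $w$ is $(jL^4,r)$-thin. Hence $j$ is a cut of type (b) with $\delta=\epsilon/9$. ∎

## S2. Proofs for the power

*Proof of Theorem 1.* By symmetry, suppose that a unit vector $x$ supported on $S$, $|S|=s$, has $\theta=x^T\Delta x\ge(1+\epsilon)\theta_s$. Fix a small $\eta>0$. We claim that, for $s_0$ large, there are $q$ and $B'$ with
$$|q-q_s^*|\le2\eta,\qquad B'+\sqrt{qs}\le B,\qquad\phi_{p-s}(q,B')\ge\mu-(q_s^*+C\eta)\theta_s.\tag{S.4}$$

If $s>R/4$, take $q=1-1/L$ and $B'=B-\sqrt s$, and use Lemma 1(i).

Otherwise take $B'=B-\sqrt{s(q_s^*+2\eta)}\ge B/3$. Apply Theorem 3 and (S.2) in dimension $p-s$, with budget $B'$ and rank $j=\lceil\eta^2s\rceil$. They show that some $q$ within $2\eta$ of $q_s^*$ has $\phi_{p-s}(q,B')\ge\mu_{p-s}(B')-C\sqrt{jL}$. Lemma 1(ii)–(iii) and the identity $\tau\sqrt{sq_s^*}=q_s^*\theta_s$ now give (S.4).

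Let $w$, supported on $S^c$, maximize $H(\sqrt q\,x+w)$ subject to $\|w\|_2^2\le1-q$ and $\|w\|_1\le B'$. Its law is invariant under signed permutations. Writing $\bar d$ for the average of $\Delta_{ii}$ over $S^c$, we obtain
$$\mathbb E\Lambda(\Delta+W)\ge\mu+q\theta-(q_s^*+C\eta)\theta_s+\bar d\,\mathbb E\|w\|_2^2.\tag{S.5}$$

If $\bar d\ge-\eta\theta_s$ and $\eta$ is small, this exceeds $\mu$ by a positive multiple of $\theta_s$. If $\bar d<-\eta\theta_s$, use instead the maximizer of $-H$ on $S^c$. The same symmetry and Lemma 1 give
$$\mathbb E\Lambda(-\Delta-W)\ge\mu_{p-s}(B)+\eta\theta_s/2\ge\mu+\eta\theta_s/3.$$
In both cases $T(\Delta+W)-\mu\to\infty$ in probability, whereas $T(W)-\mu=O_P(1)$. ∎

*Proof of Theorem 2.* We first bound the cost of using the coordinates in $S$. Fix $q=\|v_S\|_2^2$ and $\ell=\|v_S\|_1$. Compare $H(v)$ with $H(\sqrt q\,e_0+v_{S^c})+2\langle g,v_S\rangle$, where $g$ is an independent standard normal vector.

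For two such vectors, put $z=\langle v_S,v'_S\rangle$ and $y=\langle v_{S^c},v'_{S^c}\rangle$. The increment variance of the first process minus that of the second is $4(q-z)(q+z+2y-2)\le0$. Apply the Sudakov–Fernique inequality, (S.1), (S.7) below and Lemma 1, and take a union bound over the lattice values of $(q,\ell)$. W.h.p., for all $v\in\mathcal K$,
$$H(v)\le\mu-\ell\big\{\tau-\sqrt{8\log(s/\ell^2)}-o(\sqrt L)\big\}+C\sqrt L.\tag{S.6}$$

Now take $v=\hat v$, and let $t=|\langle x,\hat v\rangle|\le\ell/\sqrt s$. W.h.p. $H(\hat v)\ge\mu-\sqrt L-\beta\theta_st^2$. Theorem 5 therefore gives $t^2\le Q_{2s}(\hat v)\le q_s^*+o(1)$.

(i) By (S.5), $\Lambda(\Delta+W)\ge\mu+(\beta-1-o(1))q_s^*\theta_s$ w.h.p. This forces $t$ to be bounded away from zero. Then (S.6) gives
$$\beta t^2-t\sqrt{q_s^*}\ge(\beta-1)q_s^*-o(1),$$
and so $t^2=q_s^*+o(1)$.

Let $U$ index the $s$ largest leverages. The bound on $Q_{2s}$ implies $\hat v_{S\cup U}=\pm\sqrt{q_s^*}\,x+o(1)$ in $L_2$. The leverage on $S\setminus U$ is at most that on $U\setminus S$, which is $o(1)$. Thus $|S\setminus U|=o(s)$.

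(ii) The gain $\beta\theta_st^2$ is at most $(\beta+o(1))\tau\ell$, so (S.6) excludes $\ell^2\ge s/L$. For smaller $\ell$ the gain is $O(\ell)$. For any fixed $\eta>0$, (S.6) then forces $\ell^2\le L^2+sp^{\gamma-1+\eta}$. Since $\gamma+a/2<1$, the gain is at most $p^{-c}$ for some $c>0$. Because $\Delta\succeq0$, it follows that $T(\Delta+W)\le T(W)+p^{-c}$ w.h.p.

It remains to show that $\Lambda(W)$ lies in any given interval of length $p^{-c}$ with probability $o(1)$. By Theorem 3, its maximizer has $\max_iv_i^2\ge c_0$ w.h.p., for a constant $c_0>0$. Also $\max_iW_{ii}\le3\sqrt L$ w.h.p.

Fix all entries except $W_{ii}$. Then $\Lambda$ is convex in $W_{ii}$, with derivative $v_i^2$ almost everywhere. So $\{v_i^2\ge c_0\}$ is a half-line, on which $\Lambda$ crosses the given interval within length $p^{-c}/c_0$. The hazard rate of $W_{ii}$ below $3\sqrt L$ is $O(\sqrt L)$. The required probability is therefore at most
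$$C\sqrt L\,p^{-c}c_0^{-1}\sum_i\mathbb P(v_i^2\ge c_0)+o(1)\le C\sqrt L\,p^{-c}c_0^{-2}+o(1).\qquad∎$$

*Proof of Theorem 4.* Let $k=\lceil R^{1.6}\rceil$, and let $\mathcal N$ be the set of $k$-sparse lattice vectors in $\mathcal K$. Then $\log|\mathcal N|\le CkL$.

*Reduction to $\mathcal N$.* We use Maurey's sampling argument. Let $v$ attain $\Lambda(A)$. Let $\tilde v$ be the average of $k$ independent vectors, each equal to $\|v\|_1\operatorname{sgn}(v_i)e_i$ with probability $|v_i|/\|v\|_1$. Then $\|\tilde v\|_1\le B$, $\mathbb E\|\tilde v-v\|_2^2\le R/k$ and $\operatorname{var}\langle v,\tilde v\rangle\le B/k$. Moreover,
$$\mathbb E\tilde v^TA\tilde v\ge(1-1/k)\Lambda(A)-(R/k)\max_i|A_{ii}|.$$
Dividing $\tilde v$ by $\max\{1,\|\tilde v\|_2\}$ loses at most $3R^{-0.55}\Lambda(A)$ in expectation.

For all matrices considered below, the entries and the maximum over $\mathcal N$ are $O(\sqrt RL)$ w.h.p. By Markov's inequality and rounding, some point of $\mathcal N$ is then within $o(1)$ of $v$, both in $L_2$ and in value.

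*Comparison on $\mathcal N$.* Write each observation as the square root of its covariance applied to a standard normal vector. Bernstein's inequality gives, uniformly on $\mathcal N$,
$$\sqrt{n/2}\,v^T\hat Dv=v^T\Delta v+H_n(v)+O_P\big(\|\Delta\|_{\rm op}\sqrt{kL/n}\big),$$
where $H_n$ is the statistic formed from the standard normal vectors. After a random permutation, the same expansion holds with $v^T\Delta v$ multiplied by $O_P(n^{-1/2})$.

Taking sums and differences of the two samples gives $H_n(v)=\sqrt{2/n}\,\langle Gv,G'v\rangle$, for independent standard normal $n\times p$ matrices $G,G'$. Given $G'$, this process is Gaussian. W.h.p. its covariance is within $C\sqrt{kL/n}$ of that of $H$ on $\mathcal N$.

By Chatterjee's bound, the expected maxima of the two processes differ by $O((kL)^{3/4}n^{-1/4})=o(1)$. This holds on any subset of $\mathcal N$ and with any common deterministic shift. Each maximum is within $O_P(1)$ of its mean.

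Under (A2), the observed statistic on this scale therefore exceeds $\mu$ by a diverging amount, while a permuted statistic equals $\mu+O_P(1)$. Hence the expected permutation $p$-value tends to zero. For the leverage law, apply the comparison to the points of $\mathcal N$ that violate Theorem 3 with tolerance $\epsilon/2$. Their maximum is at most $\mu-\sqrt L+O_P(1)$. ∎

## S3. Lemmas

We use the following standard facts. Here $Z_t$ is a copy of a standard normal vector $Z$ with correlation $1-t$.

- *Sudakov–Fernique.* Of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum. If the increment variances differ by at most $\delta$ on $m$ points, the expected maxima differ by at most $\sqrt{\delta\log m}$ (Chatterjee, 2005).
- *Transport.* Replacing the law of $Z$ by one with relative entropy $D$ changes the mean of a 1-Lipschitz function by at most $\sqrt{2D}$.
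- *Hypercontractivity.* $\mathbb Ef(Z)f(Z_t)\le\|f\|_{2-t}^2$. By the Hermite expansion, this persists if the coordinates have different correlations in $[0,1-t]$.
- *Covariance identity.* $\operatorname{cov}(f(Z),g(Z))=\int_0^1\mathbb E\langle\nabla f(Z),\nabla g(Z_t)\rangle\,dt$ (Bobkov et al., 2001).

**Lemma 1** (Price of the budget). *Assume (A1).*

*(i) Uniformly for $b\le4B$, $\phi_p(1-1/L,b)\ge(\tau-o(\sqrt L))b$. Uniformly for $B/L\le b\le4B$, $\mu_p(b)\sim\tau b$, and w.h.p. all feasible vectors with value $(1-o(1))\tau b$ have $\|v\|_2=1-o(1)$.*

*(ii) For $b\ge1$ and $k\le p/2$, $0\le\mu_p(b)-\mu_{p-k}(b)\le Ckb\sqrt L/p$.*

*(iii) Uniformly for $0\le b\le3B$, $|\mu_p(b)-\mu-\tau(b-B)|\le o(\sqrt L)|b-B|+2\tau$.*

*Proof.* (i) For $g\sim N(0,I_d)$ and $b^2\le d$, split each $|g_i|$ at $t=\sqrt{2\log(d/b^2)}$. Since $\mathbb E(|g_i|-t)_+^2\le e^{-t^2/2}$,
$$\mathbb E\max\{\langle g,v\rangle:\|v\|_2\le1,\|v\|_1\le b\}\le b\big(\sqrt{2\log(d/b^2)}+1\big).\tag{S.7}$$
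On the ball of radius $r\le1$,
$$\mathbb E(H(v)-H(v'))^2\le4r^2\|v-v'\|_2^2+2(\|v\|_2^2-\|v'\|_2^2)^2.\tag{S.8}$$
Comparison with $2r\langle g,v\rangle+\sqrt2g_0\|v\|_2^2$ bounds the expected maximum on this ball by $(r+o(1))\tau b$.

For the bound on $\phi_p$, spread the budget $b$ evenly over the $\lceil RL^2\rceil$ largest coordinates of $h$. Together with (S.1) and concentration, these bounds prove (i).

(ii) Set $k$ uniformly chosen coordinates of the maximizer to zero. Each diagonal and off-diagonal term survives with probability $1-O(k/p)$. The diagonal sum and the total have expected absolute values $O(b\sqrt L)$.

(iii) By (i) and monotonicity, it suffices to prove $\mu_p(b+1)-\mu_p(b)=\tau+o(\sqrt L)$ for $B/L\le b\le3B$.

For the lower bound, reserve $\lceil p/(bL)\rceil$ coordinates and optimize over the others with budget $b$. This costs $o(1)$ by (ii). The fields on the reserved coordinates are independent normals with variance $1-o_P(1)$. Spread one more unit of budget over the $\lceil bL\rceil$ largest. This gains $\tau-o(\sqrt L)$ in expectation, and restoring the $L_2$ constraint costs $o(1)$.

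For the upper bound, use the vectors $(te_0+v)/\sqrt{1+t^2}$ with $\|v\|_1\le b+1$. By (S.8), the process $H(v)+2t\langle g,v\rangle+\sqrt2tg_0\|v\|_2^2$ has increment variances at least $1+t^2$ times those of $H$. Hence
$$\mu_{p+1}\Big(\frac{b+1+t}{\sqrt{1+t^2}}\Big)\ge\frac{\mu_p(b+1)}{\sqrt{1+t^2}}-Ct.$$
Choose $t^2\sim2/b$ so that the argument on the left equals $b$, and apply (i) and (ii). ∎

**Lemma 2** (Decorrelation by symmetry). *Let $\kappa=(1-\gamma)/4$. Let $f=f(Z)$ be a nonnegative vector with at least $p/2$ exchangeable coordinates, such that $\|f\|_2\le1$, $\|f\|_1\le BL$ and $\|f\|_\infty^2\le a$. Let $f'=f(Z')$, where all correlations between $Z$ and $Z'$ lie in $[0,1-\nu]$. For large $p$, integers $1\le k\le p/4$ and $z>0$,*
$$\mathbb P(\langle f,f'\rangle\ge z+ka)\le(e^{-\kappa\nu L}/z)^k.$$

*Proof.* Let $J$ range over ordered $k$-tuples of distinct indices, and put $f_J=\prod_{i\in J}f_i$. On the event in question, $\sum_Jf_Jf'_J\ge z^k$.

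We have $\sum_J\mathbb Ef_J^2\le1$. Exchangeability gives $\sum_J(\mathbb Ef_J)^2\le(4RL^2/p)^k\le e^{-2\kappa kL}$. With $\chi=\nu/(2-\nu)\ge\nu/2$, hypercontractivity and interpolation give
$$\mathbb Ef_Jf'_J\le(\mathbb Ef_J)^{2\chi}(\mathbb Ef_J^2)^{1-\chi}.$$
Sum over $J$ using Hölder's inequality, and apply Markov's inequality. ∎

**Lemma 3** (From chaos to concentration). *Let $F=F(Z,Y)$, where $Y$ is independent of $Z$ and $\|\nabla_ZF\|^2\le\Gamma$. Suppose that, for some $\omega\ge0$ and every $t\in(0,1)$,*
$$\mathbb P\big(\langle\nabla_ZF(Z,Y),\nabla_ZF(Z_t,Y)\rangle>\omega(t)\big)\le e^{-N}.$$
*Then $\bar F=F-\mathbb E(F\mid Y)$ satisfies*
$$\log\mathbb Ee^{\lambda\bar F}\le\frac{\lambda^2}2\Big(\int_0^1\omega+\Gamma e^{-N/4}\Big)\qquad\text{for }\Gamma\lambda^2\le N/4.$$

*Proof.* Let $m(\lambda)=\mathbb Ee^{\lambda\bar F}\ge1$. For $\lambda>0$, apply the covariance identity given $Y$. On the exceptional event, use the Cauchy–Schwarz inequality and $m(2\lambda)^{1/2}\le e^{\Gamma\lambda^2}$. This yields
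$$m'(\lambda)\le\lambda\Big\{m(\lambda)\int_0^1\omega+\Gamma e^{\Gamma\lambda^2-N/2}\Big\}.$$
Divide by $m(\lambda)$ and integrate. For $\lambda<0$, replace $F$ by $-F$. ∎

**Lemma 4** (Chaos). *The following hold for a tail problem when $p$ is large.*

*(i) Suppose $Q_m(w)\le y$ on $\mathcal W$. If $\nu,z\in[L^{-0.9},1]$ and $2/z\le m\le p/2$, the problem is $(\nu,\ y+2z,\ \kappa\nu zmL/8)$-chaotic.*

*(ii) Suppose $q\ge\delta$ and every $w\in\mathcal W$ is $(m,r)$-thin, with $m\ge L^4$ and $r\le RL$. Then the problem is $(L^{-1.1},\ C_\delta L^{-0.1},\ m/L^2)$-chaotic.*

*Proof.* (i) At most $m$ coordinates have $\max\{w_i^2,w_i'^2\}>2/m$, and they contribute at most $y$ to $|\langle w,w'\rangle|$. For the rest, apply Lemma 2 to $f_i=|w_i|1\{w_i^2\le2/m\}$ with $k=\lfloor zm/2\rfloor$.

(ii) This perturbation is too small for Lemma 2 to decorrelate the maximizers. We show that it moves the leading coordinates slightly, and that this movement acts as a much larger perturbation on the other coordinates.

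*Step 1: the leading coordinates move.* Let $\varphi(t)=\min\{(|t|-(rL)^{-1/2})_+,\,m^{-1/2}\}$, applied coordinatewise. Thinness gives
$$\|\varphi(w)\|_2\ge\sqrt{Q_r(w)-Q_m(w)}-L^{-1/2}\ge L^{-0.05}.$$
Apply Lemma 2 to $f=\varphi(w)/\|\varphi(w)\|_2$, with $a=L^{0.1}/m$, $k=\lfloor m/L\rfloor$ and $z=\exp(-\kappa L^{-0.1}/2)$. Except with probability $e^{-2m/L^2}$, we get $\|f-f'\|_2^2\ge cL^{-0.1}$.

Let $J$ be the union of the $\lceil rL\rceil$ leading coordinates of $w$ and of $w'$. It contains the supports of $f$ and $f'$. Since $\varphi$ is 1-Lipschitz in $|t|$, the restrictions $x=w_J$ and $x'=w'_J$ satisfy
$$\big\||x|-|x'|\big\|_2^2\ge cL^{-0.2}.\tag{S.9}$$
Thinness also gives $|\langle x,x'\rangle|\le4L^{-0.1}$.

*Step 2: the remainder is concentrated.* Fix a deterministic triple $(J,x,x')$ satisfying (S.9). There are at most $e^{CrL^2}$ such triples. On $J^c$, let $\zeta$ solve the tail problem with field $k_1=h_{J^c}+W_{J^cJ}x$ and class
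$$\{\zeta:\ x+\zeta\in\mathcal W,\ Q_{rL^4}(\zeta)\le L^{-0.4}\}.$$
Define $\zeta'$, its field $k_2$ and its optimal value $\Phi'$ in the same way from the primed objects. If $(J,x,x')$ is the realized triple, then $w_{J^c}=\zeta$ and $w'_{J^c}=\zeta'$.

Apply part (i) with $\nu=z=L^{-0.4}$. The inner product of two gradients of $\Phi'$ is at most six times the absolute inner product of the two maximizers. Lemma 3 therefore gives, with $M=rL^3$ and $\sigma=CL^{-0.2}$,
$$\mathbb P(|\Phi'-\mathbb E\Phi'|>\sigma\sqrt M)\le2e^{-M}.\tag{S.10}$$

*Step 3: the remainders decorrelate.* Condition on $k_1$ and on both matrices restricted to $J^c$. This fixes $\zeta$. The field $k_2$ remains Gaussian with covariance $\xi^2I$, where
$$\xi^2\ge\min_{t\ge0}\Big\{q(1-t)^2+\big\||x'|-t|x|\big\|_2^2\Big\}\ge q\big\||x|-|x'|\big\|_2^2\ge c\delta L^{-0.2}.$$

Shift $k_2$ by $\pm\xi\sqrt{M/2}\,\zeta$. The likelihood ratio of each shift has second moment at most $e^{M/2}$. By (S.10), each shifted value is at most $\mathbb E\Phi'+\sigma\sqrt M$, except with probability $2e^{-M/4}$.

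Testing with $\zeta'$ shows that one of the shifted values is at least $\Phi'+\xi\sqrt{2M}\,|\langle\zeta,\zeta'\rangle|$. Hence $|\langle\zeta,\zeta'\rangle|\le\sqrt2\sigma/\xi\le C_\delta L^{-0.1}$, except with probability $6e^{-M/4}$. Since $r>m$, a union bound over the triples completes the proof. ∎

**Lemma 5** (Value of the leading coordinates). *Fix $\eta\in(0,1)$. Let $j\le RL$, $\nu\ge L^{-2}$ and $y+\eta\le q/10$. Suppose that a tail problem in dimension $p$, with value $\Phi$, is $(\nu,y,640jL/\eta)$-chaotic after deleting any set of at most $j$ coordinates. For large $p$, with probability at least $1-p^{-25}$,*
$$H(u+w)\le\mathbb E\Phi+b\sqrt{8\Big(q+y-\frac{b^2}{6j}\Big)\log\frac p{b^2}}+Cb\sqrt{\eta L}+C_\eta\big(\sqrt{\nu jL}+\sqrt L\big)$$
*for all $j$-sparse $u$ with $\|u\|_2^2=q$ and all $w\in\mathcal W$ with disjoint support. Here $b=\|u\|_1$.*

*Proof.* We shrink $u$ to zero while keeping the variance of its field constant. Add a coordinate $0$. For $\|x\|_2^2=rq$ with $r\le1$, put
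$$\psi(x)=\sqrt{2-r}\,x+\sqrt q\,(1-r)e_0,$$
so that $\|\psi(x)\|_2^2=q$. For $x$ supported on $S$, define
$$G_S(x)=H(x)+\max_{w\in\mathcal W,\ w_S=0}\{2\psi(x)^TWw+H(w)\}.$$
This decreases as $S$ grows. Also $H(u+w)\le G_{\operatorname{supp}u}(u)$, and $G_\emptyset(0)$ has the law of $\Phi$. Let $y'=y+\eta$, and define the metric
$$d(x,x')^2=2\|xx^T-x'x'^T\|_F^2+4y'\|\psi(x)-\psi(x')\|_2^2.$$

*Step 1: one increment.* Fix $x,x'$ supported on $S$, with $|S|\le j$, and let $\xi=\|\psi(x)-\psi(x')\|_2$. Their fields on $S^c$ are $\bar h\pm\xi g/2$, where $g$ is standard normal and independent of $\bar h$. Write
$$W_{S^cS^c}=\sqrt{1-\eta\xi^2/4}\;\bar W+\sqrt{\eta\xi^2/4}\;\tilde W$$
with independent copies $\bar W,\tilde W$. Regard the maximum in $G_S(x)$ as a function $F$ of $Z=(g,\tilde W)$ and $Y=(\bar h,\bar W)$.

Replacing $Z$ by $Z_t$ makes both correlations at most $1-t\eta\xi^2/4$. The inner product of the two gradients is at most $\xi^2(|\langle w,w'\rangle|+\eta/2)$. Chaos applies when $t\ge4\nu/(\eta\xi^2)$. Lemma 3, with $\Gamma=2\xi^2$, thus gives the variance parameter $y'\xi^2+4\nu/\eta$.

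The maximum in $G_S(x')$ is obtained by replacing $g$ with $-g$, so it has the same conditional mean. By the Cauchy–Schwarz inequality, the difference of the maxima has at most four times that variance parameter. The term $H(x)-H(x')$ is Gaussian and independent of both. Chernoff's bound now gives, for $M\le40jL$,
$$\mathbb P\Big(G_S(x)-G_S(x')>\sqrt{2M\{d(x,x')^2+16\nu/\eta\}}\Big)\le e^{-M}.$$
The choice $N=640jL/\eta$ places the Chernoff parameter in the range allowed by Lemma 3.

*Step 2: all increments.* For $|S|=m$, apply this bound to all pairs in an $L^{-2}$-net, with
$$M_m=m\log(p/m)+\eta mL+30L.$$
Apply it also, with $M=40mL$, between each point of a $p^{-3}$-net and its nearest point in the coarser net. Pass to arbitrary points using $\|W\|_{\rm op}\le3\sqrt p$. With probability at least $1-p^{-25}$, we obtain $G_\emptyset(0)\le\mathbb E\Phi+C\sqrt L$ and, simultaneously for all $S,x,x'$,
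$$G_S(x)-G_S(x')\le\sqrt{2M_m}\,d(x,x')+C_\eta\sqrt{\nu mL}.\tag{S.11}$$

*Step 3: the path.* Let $x(t)=\operatorname{sgn}(u)(|u|-t)_+$. Write $k(t)$, $b(t)$ and $q(t)$ for its support size, $L_1$ norm and squared $L_2$ norm. Then $b'(t)=-k(t)$ and $q'(t)=-2b(t)$.

The squared stretch of $\psi$ is $2-r$ in tangential directions, and $4/(2-r)\le(2-r)+3r$ in the radial direction. The speed $V(t)$ of the path in the metric $d$ therefore satisfies
$$\frac{V(t)^2}4\le k(t)q(t)+b(t)^2+y'\Big\{k(t)\Big(2-\frac{q(t)}q\Big)+\frac{3b(t)^2}q\Big\}.$$

Let $\mathcal I=\int b(t)^2dt$. Since $b(t)\ge b-jt$, we have $\mathcal I\ge b^3/(3j)$. Also $\int k(t)\,dt=b$ and, by parts, $\int k(t)q(t)\,dt=bq-2\mathcal I$. As $y'\le q/10$,
$$\frac14\int V^2\le b(q+y')-(1-5y'/q)\,\mathcal I\le b\Big(q+y'-\frac{b^2}{6j}\Big).\tag{S.12}$$

Start a new segment of the path each time $k(t)$ has fallen by more than a factor $1+\eta$. Apply (S.11) to each segment, with $S$ its initial support. The bounds telescope because $G_S$ decreases in $S$. Their error terms form a geometric series with sum at most $C_\eta\sqrt{\nu jL}$.

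Put $k_0=\eta^2b^2+30/\eta$. Where $k(t)\le k_0$, we have $M_m\le Ck(t)L$ and $V\le C\sqrt{k(t)}$. This part contributes at most $C\sqrt L\int_{k\le k_0}k\le C\sqrt{k_0L}$.

Elsewhere, $M_m\le k(t)\{\log(p/b^2)+5\eta L\}$. By the Cauchy–Schwarz inequality, this part contributes at most
$$\Big(2b\{\log(p/b^2)+5\eta L\}\int V^2\Big)^{1/2}.$$
Substituting (S.12) proves the lemma. ∎
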